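\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{A Short Proof of the Null Limit of a Stein-type Test for the
Discrete Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Pareto distribution is the basic power-law model for counts.
Bhati, Ebner and Khandelwal recently built a goodness-of-fit test for it from a
Stein identity, and showed that the test statistic, with estimated exponent,
converges under the null hypothesis to a weighted sum of chi-square variables.
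Their proof invokes a limit theorem for degenerate V-statistics. We give a
self-contained proof, under the same assumptions, from the central limit theorem
for real random variables. An independent Gaussian function is summed over the
sample, and the characteristic function of this sum is computed by conditioning
in two ways. This gives the limit law and its weights at once, with no
truncation, no tightness argument and no limit theorem in more than one
dimension. Short proofs of the characterization and of the consistency result
are included.
\end{abstract}

\section{Introduction}

Counts such as word frequencies are often modelled by a power law. The standard
model on $\N=\{1,2,\dots\}$ is the discrete Pareto (DPareto, Zeta or Zipf)
distribution $P_\nu$, whose probability mass function (pmf) is
\[
p_\nu(x)=\frac{x^{-\nu}}{\zeta(\nu)},\qquad x\in\N,\ \nu>1,
\]
where $\zeta$ is the Riemann zeta function. Given independent and identically
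distributed (iid) observations $X_1,\dots,X_n$ with the law $\PP^X$ of a random
variable $X$, one wishes to test
\[
H_0:\ \PP^X\in\{P_\nu:\nu>1\}.
\]

Tests designed for this hypothesis are due to \citet{Mei09}, \citet{EH25} and
\citet{BEK26a}. The last of these combines a Stein identity with the probability
generating function (pgf) to form an $L^2$-type statistic $\K$. Its main result
\citep[Theorem~3]{BEK26a} is that, under $H_0$, $\K$ converges in distribution
to $\sum_m\lambda_mZ_m^2$. Here the $Z_m$ are iid standard normal and the
$\lambda_m$ are the eigenvalues of an explicit operator $T$.

Proofs of such results begin by removing the estimated parameter with a Taylor
expansion, as in \citet{dWR87}. The main work is the limit of the resulting
degenerate V-statistic. For this, \citet{BEK26a} appeal to \citet{LN13}. They
also point to a second route, which \citet{EH25} and \citet{BEK26b} carry out for
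related tests. It combines the central limit theorem (CLT) in Hilbert space with
the Karhunen--Lo\`eve expansion; to reach the statement above, one must then
match the spectrum of the covariance operator with that of $T$. The usual proofs
from first principles truncate an orthogonal expansion, apply the multivariate
CLT, bound the remainder uniformly in $n$, and interchange two limits. See
\citet[Section~5.5.2]{Ser80} and, for a streamlined form,
\citet[Theorem~1]{FR22}.

In this paper those steps are replaced by one identity. We construct a real
random variable $U_n$ from the sample and the $Z_m$. Given the sample, $U_n$ is
exactly normal, and its variance is the V-statistic. Given the $Z_m$, it is a
normalized sum of centred iid variables, and its variance is
$\sum_m\lambda_mZ_m^2$. The ordinary CLT then says that the Laplace transform of
the first variance converges to that of the second.

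The ingredients are classical. Writing $\exp(-\|v\|^2/2)$ as a Gaussian average
of complex exponentials is the Hubbard--Stratonovich transformation
\citep{Hub59}. It is familiar from proofs of the Minlos--Sazonov theorem and from
work on rates of convergence in the Hilbert space CLT, such as that of Nagaev and
Chebotarev. It is also known that a squared kernel discrepancy is the variance of
a linear functional of a Gaussian process; see \citet{SR09} and
\citet[Corollary~4.12]{KHSS25}. Our contribution is to use these facts to obtain
the limit theorem and its weights in a single step. The Taylor expansion is the
usual one, written out with uniform bounds.

Section~\ref{sec:char} recalls the characterization and Section~\ref{sec:stat}
the statistic. Section~\ref{sec:limit} states the limit theorems, and
Section~\ref{sec:concl} discusses the scope of the method. All proofs are in
Appendix~\ref{app}.

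\section{The Stein-type characterization of the DPareto law}\label{sec:char}

For $\nu>1$, $x\in\N$ and $s\in(0,1)$ put
\[
g_\nu(x,s)=\Big(\frac{x}{x+1}\Big)^{\nu}(1-s^x)-(1-s^{x-1}).
\]
Both terms lie in $[0,1]$. Only the first depends on $\nu$, and each
differentiation multiplies it by $\log(x/(x+1))\in(-1,0)$. Hence
\begin{equation}\label{eq:bounds}
|g_\nu|\le1,\qquad|\partial_\nu g_\nu|\le1,\qquad|\partial_\nu^2g_\nu|\le1.
\end{equation}
The following result is Theorem~2 and Corollary~1 of \citet{BEK26a}.

\begin{thm}\label{thm:char}
Let $\nu>1$. An $\N$-valued random variable $X$ has law $P_\nu$ if and only if
\begin{equation}\label{eq:stein}
\E\,g_\nu(X,s)=0\qquad\text{for all }s\in(0,1).
\end{equation}
\end{thm}

\noindent Multiplying \eqref{eq:stein} by $s$ and rearranging gives its
equivalent pgf form,
\[
(1-s)\,\E s^X
=\E\Big[\Big(1-\Big(\frac{X}{X+1}\Big)^{\nu}\Big)\,s\,(1-s^X)\Big].
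\]

\section{Construction of the test statistic}\label{sec:stat}

Let $\widehat\nu_n$ be an estimator of the exponent with values in $(1,\infty)$,
and write $\|\cdot\|$ for the norm of $L^2(0,1)$. The test rejects $H_0$ when the
sample version of \eqref{eq:stein} is far from zero, as measured by
\[
\K=\|G_n\|^2,\qquad
G_n(s)=\frac1{\sqrt n}\sum_{j=1}^n g_{\widehat\nu_n}(X_j,s).
\]
An estimator may be undefined or leave $(1,\infty)$ on events whose probability
tends to zero. For maximum likelihood this happens when all observations equal
$1$. It can be redefined arbitrarily on such events without affecting convergence
in distribution.

\section{Limiting properties of the statistic
\texorpdfstring{$\K$}{K}}\label{sec:limit}

Let $X,X_1,X_2,\dots$ be iid with law $P=P_{\nu_0}$ and pmf $p=p_{\nu_0}$, where
$\nu_0>1$. As in \citet{BEK26a}, the only assumption on the estimator is that
\begin{equation}\label{eq:lin}
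\sqrt n\,(\widehat\nu_n-\nu_0)=\frac1{\sqrt n}\sum_{j=1}^n\ell(X_j)+\varepsilon_n,
\qquad\varepsilon_n=o_\PP(1),
\end{equation}
for some $\ell=\ell(\cdot,\nu_0)$ with $\E\,\ell(X)=0$ and
$\E\,\ell(X)^2<\infty$. Define
\begin{gather*}
a(s)=\E\,\partial_\nu g_{\nu_0}(X,s),\qquad
\psi(x,s)=g_{\nu_0}(x,s)+a(s)\ell(x),\\
k(x,y)=\int_0^1\psi(x,s)\psi(y,s)\,ds.
\end{gather*}
On the real space $L^2(P)$, with inner product
$\langle f,h\rangle=\sum_xf(x)h(x)p(x)$, consider the operator
\[
(Tf)(x)=\sum_{y=1}^\infty k(x,y)f(y)p(y).
\]
We can now state the main result, Theorem~3 of \citet{BEK26a}.

\begin{thm}\label{thm:null}
Assume \eqref{eq:lin}. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive
eigenvalues of $T$, counted with multiplicity, and let $Z_1,Z_2,\dots$ be iid
$N(0,1)$. Then
\[
\K\ \dto\ Q:=\sum_{m=1}^\infty\lambda_mZ_m^2\qquad\text{as }n\to\infty.
\]
\end{thm}

For fixed alternatives, the bounds \eqref{eq:bounds} give Theorem~4 of
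\citet{BEK26a}, with a limit in place of the lower bound stated there.

\begin{thm}\label{thm:cons}
Let $X,X_1,X_2,\dots$ be iid with any law on $\N$, and suppose that
$\widehat\nu_n\to\nu_0>1$ almost surely. Then
\[
\K/n\ \longrightarrow\ \Delta_{\nu_0}:=\|\E\,g_{\nu_0}(X,\cdot)\|^2
\qquad\text{almost surely},
\]
and $\Delta_{\nu_0}>0$ unless $X$ has law $P_{\nu_0}$.
\end{thm}

\section{Conclusion and Open Problems}\label{sec:concl}

The null limit of $\K$ follows from a Taylor expansion, the spectral theorem and
the one-dimensional CLT. The proof covers every $\nu_0>1$, including the case of
infinite mean, and every estimator satisfying \eqref{eq:lin}. After the Taylor
expansion it uses only that $\psi(X,\cdot)$ is centred and that
$\E\|\psi(X,\cdot)\|^2<\infty$. That part therefore applies unchanged to other
$L^2$-type statistics of iid counts.

The method needs a nonnegative definite kernel, since $k$ serves as a covariance.
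We have also kept the law of the observations fixed, as Theorem~\ref{thm:null}
does. The parametric bootstrap and local alternatives involve laws that vary with
$n$ and are not treated here. It would be interesting to handle them by inserting
the scalar Lindeberg theorem into the same identity.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We compare coefficients, as do \citet{EH25} and \citet{BEK26a}, but treat both
directions together. Let $q$ be the pmf of $X$. Since $1-s^{x-1}$ vanishes at
$x=1$, a shift of index gives
\[
\E\,g_\nu(X,s)=\sum_{x=1}^\infty d_x(1-s^x),\qquad
d_x=\Big(\frac{x}{x+1}\Big)^{\nu}q(x)-q(x+1),
\]
with $\sum_x|d_x|\le2$. This power series vanishes on $(0,1)$ if and only if
every $d_x$ is zero. That is the case if and only if $x^\nu q(x)$ is constant,
which means $q=p_\nu$.
\end{proof}

Besides dominated convergence and Slutsky's lemma, the proof of
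Theorem~\ref{thm:null} uses three textbook facts; see \citet[Chapter~VI]{RS80}
for the first and \citet[Chapters~XIII and~XV]{Fel71} for the others.
\begin{itemize}
\item \emph{Spectral theorem.} A self-adjoint, nonnegative Hilbert--Schmidt
operator satisfies $Tf=\sum_m\lambda_m\langle f,\varphi_m\rangle\varphi_m$, where
the $\varphi_m$ are orthonormal eigenvectors for its positive eigenvalues
$\lambda_m$.
\item \emph{Scalar CLT.} For real iid $Y_j$ with mean $0$ and variance
$\sigma^2<\infty$, we have
$\E\exp(\mathrm{i}tn^{-1/2}\sum_{j\le n}Y_j)\to e^{-t^2\sigma^2/2}$ for all real
$t$.
\item \emph{Continuity theorem.} If $Y_n$ and $Y$ take values in $[0,\infty)$ and
$\E e^{-uY_n}\to\E e^{-uY}$ for all $u>0$, then $Y_n\dto Y$.
\end{itemize}
We first record the standard linearization \citep[compare][Lemma~2.1]{EH25} and
the expansion of the kernel.

\begin{lem}\label{lem:lin}
Let $S_n=n^{-1/2}\sum_{j=1}^n\psi(X_j,\cdot)$. Then $\|G_n-S_n\|=o_\PP(1)$.
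\end{lem}

\begin{proof}
Put $\delta_n=\widehat\nu_n-\nu_0$ and
$a_n=n^{-1}\sum_{j=1}^n\partial_\nu g_{\nu_0}(X_j,\cdot)$. By Taylor's formula,
\eqref{eq:bounds} and \eqref{eq:lin},
\[
G_n-S_n=\sqrt n\,\delta_n(a_n-a)+\varepsilon_na+R_n,\qquad
\sup_s|R_n(s)|\le\sqrt n\,\delta_n^2.
\]
Here $\sqrt n\,\delta_n=O_\PP(1)$ by \eqref{eq:lin}, $|a|\le1$, and
$\E\|a_n-a\|^2=\int_0^1\operatorname{Var}(a_n(s))\,ds\le1/n$. So each of the three
terms has norm $o_\PP(1)$.
\end{proof}

\begin{lem}\label{lem:ker}
There are orthonormal $\varphi_m\in L^2(P)$ with $\langle\varphi_m,1\rangle=0$
such that
\begin{equation}\label{eq:exp}
k(x,y)=\sum_m\lambda_m\varphi_m(x)\varphi_m(y)\qquad\text{for all }x,y\in\N.
\end{equation}
Moreover, $\sum_m\lambda_m<\infty$.
\end{lem}

\begin{proof}
We have $|\psi(x,s)|\le1+|\ell(x)|$ and $\ell\in L^2(P)$. Hence
$\E\,k(X,X)<\infty$, and the symmetric kernel $k$ is square integrable, so that
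$T$ is self-adjoint and Hilbert--Schmidt. By Fubini's theorem,
$\langle Tf,f\rangle=\|\E[f(X)\psi(X,\cdot)]\|^2\ge0$, and we take the
$\varphi_m$ from the spectral theorem. Theorem~\ref{thm:char} and
$\E\,\ell(X)=0$ give $\E\,\psi(X,\cdot)=0$. Thus $T1=0$, and therefore
$\langle\varphi_m,1\rangle=0$.

Since every $p(x)$ is positive, convergence in $L^2(P)$ implies pointwise
convergence. So \eqref{eq:exp} is the spectral expansion of $Tf$ for
$f=\mathbf 1_{\{y\}}/p(y)$, evaluated at $x$. Setting $y=x$ and summing against
$p$ gives $\sum_m\lambda_m=\E\,k(X,X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Take $Z=(Z_m)$ independent of the observations. As
$\E Q=\sum_m\lambda_m<\infty$, we may discard a null set and assume $Q<\infty$.
The orthogonal series
\[
W=\sum_m\sqrt{\lambda_m}\,Z_m\varphi_m
\]
then converges in $L^2(P)$, hence pointwise, and satisfies
$\langle W,1\rangle=0$ and $\langle W,W\rangle=Q$. Consider the real random
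variable
\[
U_n=\frac1{\sqrt n}\sum_{j=1}^nW(X_j)
=\sum_m\bigg(\sqrt{\frac{\lambda_m}{n}}\sum_{j=1}^n\varphi_m(X_j)\bigg)Z_m .
\]

\emph{Given the observations}, the second expression shows that $U_n$ is centred
normal. By \eqref{eq:exp}, its variance is
\[
\sum_m\frac{\lambda_m}{n}\bigg(\sum_{j=1}^n\varphi_m(X_j)\bigg)^2
=\frac1n\sum_{i,j=1}^nk(X_i,X_j)=\|S_n\|^2 .
\]

\emph{Given $Z$}, the variables $W(X_j)$ are iid with mean $0$ and variance $Q$.
By the scalar CLT, $\E[e^{\mathrm{i}tU_n}\mid Z]\to e^{-t^2Q/2}$ almost surely.

Taking expectations in both descriptions, we obtain by dominated convergence
\[
\E\,e^{-t^2\|S_n\|^2/2}\;=\;\E\,e^{\mathrm{i}tU_n}
\;\longrightarrow\;\E\,e^{-t^2Q/2},\qquad t\in\mathbb R .
\]
The continuity theorem gives $\|S_n\|^2\dto Q$. By Lemma~\ref{lem:lin},
$\sqrt{\K}=\|S_n\|+o_\PP(1)$. Hence $\sqrt{\K}\dto\sqrt Q$, that is, $\K\dto Q$.
\end{proof}

\begin{rmk}
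The proof does not depend on the number of positive eigenvalues, but there are
infinitely many, as the statement implies. Indeed, $g_{\nu_0}(x,\cdot)$ is a
polynomial of degree exactly $x$, and $\psi(x,\cdot)$ differs from it by a
multiple of the single function $a$. The Gram matrix $(k(x,y))_{x,y\le N}$
therefore has rank at least $N-1$ for every $N$, so the sum in \eqref{eq:exp}
has infinitely many terms.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $q$ be the pmf of $X$ and $q_n$ the empirical pmf. By \eqref{eq:bounds},
\[
\sup_s\big|n^{-1/2}G_n(s)-\E\,g_{\nu_0}(X,s)\big|
\le|\widehat\nu_n-\nu_0|+\sum_x|q_n(x)-q(x)| .
\]
The right side tends to zero almost surely, by the strong law of large numbers
and Scheff\'e's lemma. This proves the convergence. Since
$s\mapsto\E\,g_{\nu_0}(X,s)$ is continuous, $\Delta_{\nu_0}=0$ implies
\eqref{eq:stein} with $\nu=\nu_0$, and then $X$ has law $P_{\nu_0}$ by
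Theorem~\ref{thm:char}.
\end{proof}

\end{document}
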